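# Beyond Flatland: Gradient Descent with Large Step Sizes on Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with a nonmonotone equality line search takes large steps. Galli et al. (2026) proved that its gradients vanish when the loss is continuously differentiable and has a compact level set. Unregularized ReLU networks generally satisfy neither hypothesis. We extend the theorem to all semismooth losses that are bounded below. Every cluster point of the unmodified method is stationary up to an explicit error, which vanishes at smooth points and has an optimal constant. If the averaging weight of the line search shrinks with the step size, every cluster point is exactly stationary. This requires no step size cap, decay schedule or Sard condition. For Armijo constants above $1/2$, the new rule needs $\tilde O(\varepsilon^{-4/(1+\nu)})$ iterations on weakly convex functions with $\nu$-Hölder subgradients, without knowing $\nu$ or $\varepsilon$. The monotone and Zhang–Hager equality searches can need polynomially more iterations for $0<\nu<1$, and can fail for $\nu=0$.

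## 1. Introduction

With large step sizes, GD trains neural networks at the edge of stability, where the loss oscillates as it decreases (Cohen et al., 2021). Galli et al. (2026) reach this regime with an *equality line search*, which enlarges the step until the nonmonotone test of Zhang & Hager (2004) fails. Their Theorem 2.9 states that $\|\nabla f(w_k)\|\to0$ if $f\in C^1(\mathbb R^n)$ is bounded below and its initial level set is compact.

Both hypotheses are restrictive in deep learning. ReLU losses are nonsmooth. Without regularization their level sets are also unbounded, because the incoming and outgoing weights of a hidden unit can be rescaled inversely.

Nonsmoothness is the main obstacle. A line search can *jam*: the steps become summable and the iterates converge to a nonstationary point (Asl & Overton, 2020). Recent nonsmooth, nonconvex guarantees for nonmonotone searches therefore assume an upper-$C^2$ objective (Aragón-Artacho et al., 2025; Kanzow & Lehmann, 2026; Kanzow et al., 2026). This class excludes even $f(x)=|x|$. We are led to ask:

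*Q: Can a line search along a single subgradient keep its steps large and still find stationary points of nonsmooth losses?*

The answer is yes. Our results are the following.

- **Convergence without smoothness.** Theorem 2.4 bounds the stationarity error of every cluster point on any semismooth loss. It contains Theorem 2.9 of Galli et al. (2026). Its constant is optimal, and their algorithm attains the error up to an absolute factor when the backtracking factor is at least $1/2$ (Propositions 3.1 and 3.2).
- **Exact stationarity.** A one-line change of the averaging weight removes the error (Corollary 2.6). For ReLU networks trained by full-batch backpropagation, all cluster points are then Clarke stationary for almost every initialization (Corollary 3.6).
- **A provable speed-up.** The same rule adapts to every Hölder exponent on weakly convex functions (Theorem 3.4). For exponents in $(0,1)$, its worst-case complexity is polynomially smaller than that of the monotone and Zhang–Hager equality searches (Proposition 3.5).

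## 2. Equality Line Searches and Where They Converge

We use semismoothness (Mifflin, 1977) in the set-valued form of Norkin (1980).

**Definition 2.1 (Semismoothness).** Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Let $G:\mathbb R^n\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty, compact, convex values. Then $f$ is *semismooth with field $G$* if, for every $\bar w$,
$$\sup_{g\in G(w)}|f(w)-f(\bar w)-\langle g,w-\bar w\rangle|=o(\|w-\bar w\|)\quad\text{as }w\to\bar w.\tag{1}$$
A point $\bar w$ is *stationary* if $0\in G(\bar w)$.

Every $C^1$ function is semismooth with $G=\{\nabla f\}$. Convex, weakly convex and upper-$C^2$ functions are semismooth with the Clarke subdifferential $G=\partial f$. Section 3.3 treats neural networks.

**Definition 2.2 (Equality sequence).** Fix $c,\delta\in(0,1)$ and $R_0\ge f(w_0)$. An *equality sequence* is an infinite sequence $w_{k+1}=w_k-\eta_kg_k$, with $0\ne g_k\in G(w_k)$, $\eta_k>0$ and weights $p_k\in(0,1]$, such that
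$$f(w_k-\eta_kg_k)\le R_k-c\eta_k\|g_k\|^2,\tag{2a}$$
$$f\big(w_k-\tfrac{\eta_k}{\delta}g_k\big)>R_k-c\tfrac{\eta_k}{\delta}\|g_k\|^2,\tag{2b}$$
$$R_{k+1}=(1-p_k)R_k+p_kf(w_{k+1}).\tag{2c}$$

In words, $\eta_k$ is accepted and $\eta_k/\delta$ is rejected. Algorithm 1 finds such steps by backtracking and extrapolation. The choice $p_k=1$ is the monotone search.

For $\xi\in(0,1)$, let $Q_0=1$, $Q_{k+1}=\xi Q_k+1$ and $\pi_k=1/Q_{k+1}$. Then $1-\xi\le\pi_k\le1/(1+\xi)$ and $\pi_k\to1-\xi$. We compare two rules:
$$\text{Zhang–Hager (ZH): }\ p_k=\pi_k,\qquad\quad\text{timed memory (TM): }\ p_k=\min\{\pi_k,\ \eta_k/T\}.$$
Here $T>0$ is arbitrary. ZH is the rule of Galli et al. (2026), up to an immaterial shift in the index of $Q_k$. It averages the loss over a fixed number of iterations. When the steps are small, TM averages over a window whose step sizes add up to about $T$.

TM keeps the steps large. If $\nabla f$ is $L$-Lipschitz, then (2b) gives $\eta_k\ge2\delta(1-c)/L$ for any weights. When $T$ is below this value, TM and ZH produce identical iterates.

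**Assumption 2.3 (Weights).** For every $t>0$, $\inf\{p_k:\eta_k\ge t\}>0$, where $\inf\emptyset=\infty$.

The limiting weight of short steps is
$$p_*:=\lim_{t\downarrow0}\ \sup\{p_k:\eta_k\le t\},\qquad\text{where }\sup\emptyset=0.$$
All three rules satisfy Assumption 2.3. ZH has $p_*\le1-\xi$, and TM has $p_*=0$.

**Theorem 2.4.** *Let $f$ be bounded below and semismooth with field $G$. Let $\bar w$ be a cluster point of an equality sequence satisfying Assumption 2.3. Then either $0\in G(\bar w)$, or $w_k\to\bar w$, $\sum_k\eta_k<\infty$ and*
$$\operatorname{dist}(0,G(\bar w))^2\le p_*B(\bar w),\qquad B(\bar w):=\frac1\delta\max_{g,g'\in G(\bar w)}\langle g,\ cg-(1-\delta)g'\rangle.\tag{3}$$

We first apply the theorem to the unmodified algorithm.

**Corollary 2.5 (Zhang–Hager weights).** *In the setting of Theorem 2.4 with ZH weights, every cluster point satisfies*
$$\operatorname{dist}(0,G(\bar w))^2\le\frac{(1-\xi)(1-\delta+c)}{\delta}\max_{g\in G(\bar w)}\|g\|^2.\tag{4}$$
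*It is stationary whenever $G(\bar w)$ is a singleton. In particular, if $f\in C^1$ and $G=\{\nabla f\}$, then $\nabla f(w_k)\to0$ along every bounded subsequence.*

With $R_0=f(w_0)$, the iterates stay in the initial level set. The last statement therefore gives Theorem 2.9 of Galli et al. (2026). Theorem 2.4 also gives exact stationarity for upper-$C^2$ functions, since their local descent lemma and (2b) prevent $\eta_k\to0$ along a convergent sequence.

**Corollary 2.6 (Exact stationarity).** *In the setting of Theorem 2.4 with TM weights, every cluster point is stationary, for all $c,\delta,\xi\in(0,1)$ and $T>0$. If the iterates are bounded, their distance to the stationary set tends to zero and $f(w_k)$ converges.*

All proofs are in Appendix B.

## 3. Tightness, Rates and Neural Networks

### 3.1 Jamming Points and their Characteristics

The constant in (3) cannot be lowered.

**Proposition 3.1.** *Let $c,\delta,p\in(0,1)$, $\sigma\in(0,1]$, $f(x,y)=|x|+\sigma|y|$ and $\bar w=(0,2/\delta)$, so that $\operatorname{dist}(0,\partial f(\bar w))=\sigma$. If $\sigma^2<pB(\bar w)$, then some equality sequence with $p_k\equiv p$ converges to $\bar w$.*

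This example uses specially chosen steps and a specially chosen $R_0$. Jamming also occurs for Algorithm 1 itself, from almost every point of an open cone.

**Proposition 3.2.** *Let $\delta\in[\frac12,1)$, $c\in(0,1)$, $p\in(0,1]$ and*
$$f(x,y)=\chi(x)+\sigma|y|,\qquad\chi(x)=\max\{x,-\sqrt\delta\,x\},\qquad\sigma=\sqrt{\frac{p(1-\delta+c)}{1000}}.$$
*Run Algorithm 1 with $R_0=f(w_0)$, any initial step size, and any weights $p_k\in[p,1]$. For almost every $w_0=(x_0,y_0)$ with $\chi(x_0)<\sigma y_0$, the iterates converge to a point $(0,\bar y)$ with $\bar y>y_0/2$. At this point $\operatorname{dist}(0,\partial f)=\sigma$.*

This function is convex and coercive, and its only stationary point is the origin. Taking $p=1-\xi$ shows that (4) is tight up to an absolute factor, simultaneously in $\xi$, $c$ and $\delta\ge\frac12$.

### 3.2 Avoiding the Jamming Points

TM avoids these points at a quantifiable rate on weakly convex functions.

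**Assumption 3.3.** The function $f$ has infimum $f^*>-\infty$, and $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge1/T$. For some $\nu\in[0,1]$ and $M>0$, with the convention $0^0=1$,
$$\|g-g'\|\le M\|w-w'\|^\nu\qquad\text{for all }w,w',\ g\in\partial f(w),\ g'\in\partial f(w').\tag{5}$$

The condition $\rho\ge1/T$ can always be met by increasing $\rho$. For $\nu=0$, condition (5) covers all Lipschitz functions. Following Davis & Drusvyatskiy (2019), we measure stationarity by the gradient norm of the Moreau envelope:
$$S(w):=2\rho\|w-\hat w\|,\qquad\hat w:=\arg\min_z\{f(z)+\rho\|z-w\|^2\}.$$
Note that $\operatorname{dist}(0,\partial f(\hat w))\le S(w)$.

**Theorem 3.4 (Universality).** *Let Assumption 3.3 hold, and consider an equality sequence with $G=\partial f$, TM weights and $c\in(\frac12,1)$. For $\varepsilon>0$, put*
$$\Delta=R_0-f^*,\qquad e_1=R_1-f(w_1)>0,\qquad\kappa=\big(M\rho^{-\nu}\varepsilon^{\nu-1}\big)^{2/(1+\nu)}.$$
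*If $S(w_k)\ge\varepsilon$ for $k=0,\dots,N$, then*
$$N\le2+C\kappa\left[\frac{T\rho^2\Delta}{\varepsilon^2}\log(2+\kappa)+\log_+\frac{\varepsilon^2}{\rho e_1}\right],\tag{6}$$
*where $C$ depends only on $c,\delta,\xi$. If $\nu>0$, the last logarithm can be replaced by $\nu^{-1}\log(2+\kappa)$.*

Thus $N=\tilde O(\varepsilon^{-4/(1+\nu)})$, although the algorithm knows none of $\varepsilon,\nu,M,\rho,f^*$. For $\nu=1$ the bound is $O(\varepsilon^{-2})$. For $\nu=0$ and $T=1/\rho$ its leading term is $\tilde O(\rho M^2\Delta/\varepsilon^4)$, which matches the tuned subgradient method up to a logarithm.

Weights bounded away from zero cannot achieve this for any $\nu<1$. Proposition 3.2 gives an example for $\nu=0$, and the next result covers the remaining exponents.

**Proposition 3.5.** *Fix $c,\delta,\nu\in(0,1)$, $p\in(0,1]$, $\rho>0$ and an initial step size. There is $c_0>0$ such that the following holds for all small $\varepsilon$. There exist a convex $f:\mathbb R^2\to\mathbb R$ satisfying (5) with $M=6$ and a point $w_0$ with $f(w_0)-f^*\le2$, such that Algorithm 1 with $R_0=f(w_0)$ and any weights $p_k\in[p,1]$ has*
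$$S(w_k)\ge\varepsilon\qquad\text{for all }k\le c_0\,\varepsilon^{-(1+\nu)/\nu}.$$

Since $4/(1+\nu)<(1+\nu)/\nu$ for $0<\nu<1$, the separation is polynomial. Galli et al. (2026) ask for a rigorous bound showing that nonmonotone searches are faster than monotone ones. Theorem 3.4 and Proposition 3.5 give one for TM on this class.

### 3.3 On the Validity of Semismoothness

Every locally Lipschitz function definable in an o-minimal structure satisfies (1) with $G=\partial f$ (Bolte et al., 2009). This includes the square and cross-entropy losses of networks built from affine layers, ReLU and pooling. For these losses, backpropagation returns the gradient almost everywhere (Bolte & Pauwels, 2021). Elsewhere its output need not lie in $\partial f$, but the exceptional points are almost never visited.

**Corollary 3.6.** *Let $f$ be locally Lipschitz, definable and bounded below. Run Algorithm 1 with $g_k=g(w_k)$, where $g=\nabla f$ almost everywhere. For almost every initial step size and almost every $w_0$, either the run stops at a point with $\nabla f=0$, or Corollaries 2.5 and 2.6 apply with $G=\partial f$. In particular, all cluster points of TM are Clarke stationary.*

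## 4. Related Works

Nonmonotone line searches originate with Grippo et al. (1986), and the averaged reference value with Zhang & Hager (2004). De Marchi (2023) and Kanzow & Lehmann (2025) analyze (2c) for proximal gradient methods without global Lipschitz constants. There the nonsmooth term is handled by its proximal map. The upper-$C^2$ results cited in the introduction use subgradients, but rely on a descent lemma that keeps the steps locally bounded below. Ferreira et al. (2023) treat convex functions, with nonmonotonicity controlled by a prescribed sequence. We know of no earlier stationarity guarantee for an Armijo-type search along one subgradient on general semismooth functions.

With prescribed vanishing steps, the subgradient method has stationary cluster points on bounded runs under a Sard-type condition (Ermoliev & Norkin, 1998; Davis et al., 2020). Bundle and gradient sampling methods use line searches, but combine several subgradients into one direction (Kiwiel, 1985; Burke et al., 2005). Step 2 of our main proof is in the spirit of the local escape argument of Ermoliev & Norkin (1998). Step 3 is the new part: it handles summable steps, which prescribed schedules exclude by assumption. Our jamming examples adapt the function that Asl & Overton (2020) use for monotone Armijo–Wolfe searches.

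Using slack in the acceptance test to adapt to Hölder smoothness is due to Nesterov (2015), whose method takes the accuracy as input. Galli et al. (2026) connected this idea to nonmonotone searches, and our Lemma B.6 is a variant of their Proposition 2.8. The exponents $2$ and $4$ at the endpoints of Theorem 3.4 are known for other step size rules (see Davis & Drusvyatskiy, 2019). Our potential uses comparison points at many scales, as do last-iterate analyses of the subgradient method (Shamir & Zhang, 2013; Zamani & Glineur, 2023). The null-set argument for Corollary 3.6 follows Bianchi et al. (2022) and Muşat & Boumal (2025).

## 5. Conclusion

The convergence theorem for equality line searches extends from $C^1$ to semismooth losses. A fixed memory leaves a stationarity error, whose optimal constant we determined. Measuring the memory in accumulated step size removes this error and improves the worst-case rate on weakly convex Hölder problems.

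Several limitations remain. Theorem 2.4 concerns cluster points. It does not exclude divergence to infinity, nor several stationary cluster points. Theorem 3.4 counts iterations rather than function evaluations, and its proof needs $c>\frac12$. We prove no speed-up for Lipschitz gradients. Finally, we have not treated stochastic gradients or tested TM numerically.

## A. Algorithms

A step $\eta$ is *accepted* at iteration $k$ if $f(w_k-\eta g_k)\le R_k-c\eta\|g_k\|^2$.

**Algorithm 1** (GD with an equality line search)

**Input:** $w_0$, $R_0\ge f(w_0)$, $\eta_{\rm init}>0$, $c,\delta\in(0,1)$, and a weight rule. Set $\eta=\eta_{\rm init}$. For $k=0,1,\dots$:

1. Obtain $g_k\in G(w_k)$. Stop if $g_k=0$.
2. If $\eta$ is accepted, replace it by $\eta/\delta$ for as long as $\eta/\delta$ is accepted. Otherwise, replace it by $\delta\eta$ until it is accepted.
3. Set $\eta_k=\eta$ and $w_{k+1}=w_k-\eta_kg_k$.
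4. Compute $p_k$ and update $R_{k+1}$ by (2c).

All step sizes lie on the grid $\eta_{\rm init}\delta^{\mathbb Z}$.

## B. Mathematical Details and Proofs

- B.1 collects basic facts about the line search.
- B.2 and B.3 prove the main theorem and its corollaries.
- B.4 proves the complexity bound.
- B.5 proves the three lower bounds.

### B.1 Equality Line Searches and Their Finite Termination

Write $e_k=R_k-f(w_k)$ for the slack before a step and $D_k=R_k-f(w_{k+1})$ for the slack after it. By (2a) and (2c),
$$D_k\ge c\eta_k\|g_k\|^2>0,\qquad R_k-R_{k+1}=p_kD_k,\qquad e_{k+1}=(1-p_k)D_k\ge0.\tag{7}$$
If $f\ge f^*$, then $R_k$ decreases to a finite limit $R_\infty$, and $\sum_kp_kD_k\le R_0-f^*$.

**Lemma B.1.** *Let $f$ be continuous and bounded below, and let $g_k\ne0$. Suppose that $e_k>0$, or that $e_k\ge0$ and $f$ is differentiable at $w_k$ with gradient $g_k$. Then the line search terminates with (2a) and (2b). If $f$ is convex, only one grid point satisfies both conditions.*

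*Proof.* All small steps are accepted, by continuity in the first case and by $c<1$ in the second. All large steps are rejected because $f$ is bounded below. Both loops therefore terminate, and their exit conditions give (2a) and (2b). For convex $f$, the accepted steps form an interval with left endpoint $0$, which gives uniqueness. ∎

For ZH and TM, (7) gives $e_k>0$ for all $k\ge1$. So the hypothesis of Lemma B.1 matters only at $k=0$.

**Lemma B.2.** *If $f$ is semismooth with field $G$, then*
$$f(w')-f(w)\le\sup\{\langle g,w'-w\rangle:\ g\in G(z),\ z\in[w,w']\}.$$

*Proof.* Let $m$ be the supremum and let $\phi(t)=f(w+t(w'-w))$. By (1), the upper right Dini derivative of $\phi$ is at most $m$ on $[0,1)$. Since $\phi$ is continuous, $\phi(1)-\phi(0)\le m$. ∎

### B.2 Proof of Theorem 2.4

Suppose that $\sigma:=\operatorname{dist}(0,G(\bar w))>0$. Let $u$ be the unit vector in the direction of the least-norm element of $G(\bar w)$. By convexity, $\langle g,u\rangle\ge\sigma$ for all $g\in G(\bar w)$. Put
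$$B=B(\bar w),\qquad L=1+\max_{g\in G(\bar w)}\|g\|,\qquad d_k=\|w_k-\bar w\|.$$

Fix $\theta\in(0,\sigma/3)$. By upper semicontinuity and (1), the following holds for every sufficiently small $r>0$. For all $w,w'$ within distance $2r$ of $\bar w$, and all $g\in G(w)$, $g'\in G(w')$,
$$\langle g,u\rangle\ge\sigma-\theta,\qquad\|g\|\le L,\qquad\tfrac1\delta\langle g,cg-(1-\delta)g'\rangle\le B+\theta,\tag{8}$$
$$|f(w)-f(\bar w)-\langle g,w-\bar w\rangle|\le\theta\|w-\bar w\|.\tag{9}$$
The set $I=\{k:d_k\le r\}$ is infinite. For $k\in I$, expanding $d_{k+1}^2$ and using (9) gives
$$\Big|d_{k+1}^2-d_k^2+2\eta_k\big(f(w_k)-f(\bar w)\big)-\eta_k^2\|g_k\|^2\Big|\le2\theta\eta_kd_k.\tag{10}$$

**Step 1: steps and slacks vanish along $I$.** For $k\in I$ we have $p_kD_k\ge c(\sigma-\theta)^2p_k\eta_k$. Hence $p_k\eta_k\to0$ along $I$, and Assumption 2.3 gives $\eta_k\to0$ along $I$.

For large $k\in I$, the rejected point $z_k=w_k-\eta_kg_k/\delta$ therefore lies within $2r$ of $\bar w$. By (2b),
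$$R_k<f(z_k)+c\eta_k\|g_k\|^2/\delta.$$
Apply Lemma B.2 on $[w_k,z_k]$ and on $[w_{k+1},z_k]$, noting that $z_k-w_{k+1}=-\frac{1-\delta}\delta\eta_kg_k$. With (8), this yields
$$0\le e_k\le2L^2\eta_k/\delta,\qquad0<D_k\le(B+\theta)\eta_k.\tag{11}$$
Thus $f(w_k)\to R_\infty$ along $I$. By continuity, $R_\infty=f(\bar w)$.

**Step 2: the sequence converges to $\bar w$.** Suppose that infinitely many indices lie outside $I$. Let $k\to\infty$ along a subsequence with $d_k\to0$. Let $m>k$ be the first index outside $I$, and put $\tau=\sum_{j=k}^{m-1}\eta_j$.

By Step 1, $r<d_m\le r+L\eta_{m-1}=r+o(1)$. By (8),
$$(\sigma-\theta)\tau\le\langle w_k-w_m,u\rangle\le r+o(1).$$
Step 1 also shows that $\eta_j$ and $f(w_j)-f(\bar w)$ tend to zero uniformly over $k\le j<m$. Summing (10) gives
$$r^2<d_m^2\le d_k^2+(2\theta r+o(1))\,\tau.$$
In the limit, $r^2\le2\theta r^2/(\sigma-\theta)<r^2$, a contradiction. So $I$ contains all large indices. Since $r$ can be arbitrarily small, $w_k\to\bar w$.

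**Step 3: the error bound.** Let $\tau_k=\sum_{j\ge k}\eta_j$. For large $k$, the identity $w_k-\bar w=\sum_{j\ge k}\eta_jg_j$ and (8) give
$$(\sigma-\theta)\tau_k\le d_k\le L\tau_k.\tag{12}$$
In particular, $\sum_k\eta_k<\infty$, so $p_j\le p_*+\theta$ for large $j$. By (7) and (11),
$$f(w_j)-f(\bar w)\le R_j-R_\infty=\sum_{i\ge j}p_iD_i\le(p_*+\theta)(B+\theta)\tau_j.$$
Put $A=(p_*+\theta)(B+\theta)+\theta L$. Then (10) and (12) imply, for large $j$,
$$d_j^2-d_{j+1}^2\le2A\eta_j\tau_j-(\sigma-\theta)^2\eta_j^2.$$
Sum over $j\ge k$, using $2\eta_j\tau_j=\tau_j^2-\tau_{j+1}^2+\eta_j^2$ and the lower bound in (12). We obtain
$$(\sigma-\theta)^2\Big(\tau_k^2+\sum_{j\ge k}\eta_j^2\Big)\le A\Big(\tau_k^2+\sum_{j\ge k}\eta_j^2\Big).$$
Hence $(\sigma-\theta)^2\le A$. Letting $\theta\downarrow0$ proves (3). ∎

### B.3 Proofs of Corollaries 2.5, 2.6 and 3.6

*Proof of Corollary 2.5.* Inequality (4) follows from (3), Cauchy–Schwarz and $p_*\le1-\xi$. If $G(\bar w)=\{g\}$ with $g\ne0$, then
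$$p_*B(\bar w)=p_*\frac{c+\delta-1}{\delta}\|g\|^2<\|g\|^2,$$
which contradicts (3). The last claim follows from compactness and the continuity of $\nabla f$. ∎

*Proof of Corollary 2.6.* Since $p_*=0$, Theorem 2.4 makes every cluster point stationary. For bounded iterates, the claim about distances follows by compactness.

Suppose the iterates are bounded and $D_k$ stays away from zero along a subsequence. Along it $p_k\to0$, and hence $\eta_k\to0$. Since $G$ is bounded and $f$ is Lipschitz on bounded sets, (2b) gives $D_k=O(\eta_k)$, a contradiction. Thus $f(w_{k+1})=R_k-D_k\to R_\infty$. ∎

*Proof of Corollary 3.6.* A definable function is $C^2$ on an open set $U$ of full measure (van den Dries & Miller, 1996). Define $\Phi_\eta(w)=w-\eta\nabla f(w)$ on $U$.

For each $w\in U$, the matrix $I-\eta\nabla^2f(w)$ is singular for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ it is invertible at almost every $w$. For such $\eta$, the inverse function theorem and a countable covering show that preimages of null sets under $\Phi_\eta$ are null. For almost every $\eta_{\rm init}$, this holds for every $\eta$ on the grid.

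Let $Z$ be the null set of points that lie outside $U$ or have $g\ne\nabla f$. There are countably many finite compositions of the grid maps. So the initial points from which some composition reaches $Z$ form a null set. From any other point, $g_k=\nabla f(w_k)\in\partial f(w_k)$ for all $k$. By Lemma B.1, the run either stops with $\nabla f(w_k)=0$ or is an equality sequence for $G=\partial f$. ∎

### B.4 Proof of Theorem 3.4

For $\nu=0$ a single step can be arbitrarily short, so no bound on individual steps suffices. We use a potential that measures the distance to many sublevel sets at once. Set
$$\theta=\min\Big\{\tfrac18\big(1-\tfrac1{2c}\big),\ \tfrac\xi2,\ \tfrac{1-\xi}2\Big\}\le\tfrac1{16},\qquad\mu=\frac\varepsilon2,\qquad H=\frac{\theta\mu^2}\rho\le\theta T\mu^2.$$
Then $\pi_k\ge2\theta$ and $1-p_k\ge\theta$. Define
$$V(w,R)=\int_0^H\operatorname{dist}\big(w,\{f\le R-h\}\big)^2\,\frac{dh}{h^3}.$$

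For $g\in\partial f(w)$ and $t\in[0,1]$, weak convexity gives
$$f(z)\ge f(w)+\langle g,z-w\rangle-\tfrac\rho2\|z-w\|^2,\tag{13}$$
$$f((1-t)w+tz)\le(1-t)f(w)+tf(z)+\tfrac\rho2t(1-t)\|z-w\|^2.\tag{14}$$
We also use the identity
$$\int_a^b\frac{h-a}{h^3}\,dh=\frac{(1-a/b)^2}{2a}\qquad(0<a\le b).\tag{15}$$

**Lemma B.3.** *If $S(w)\ge\varepsilon$, then $\|g\|\ge\mu$ for all $g\in\partial f(w)$, and*
$$\operatorname{dist}(w,\{f\le f(w)-h\})\le h/\mu\qquad\text{for }0\le h\le\mu^2/\rho.$$

*Proof.* Let $r=\|w-\hat w\|\ge\mu/\rho$. The proximal objective is $\rho$-strongly convex, so $f(w)-f(\hat w)\ge\frac32\rho r^2$. By (13), $\langle g,w-\hat w\rangle\ge\rho r^2$, which gives $\|g\|\ge\mu$.

By (14), $f(w+t(\hat w-w))\le f(w)-t\rho r^2$. Take $t=h/(\rho r^2)\le1$. The distance travelled is $h/(\rho r)\le h/\mu$. ∎

**Lemma B.4 (Lowering the reference value).** *Let $S(w)\ge\varepsilon$, $e=R-f(w)>0$ and $0\le q<e$. Then*
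$$V(w,R)\le\frac{\log_+(H/e)}{\mu^2},\qquad V(w,R-q)-V(w,R)\le\frac q{\mu^2(e-q)}.$$

*Proof.* Let $d(h)=\operatorname{dist}(w,\{f\le R-h\})$. Lemma B.3 gives $d(h)\le(h-e)_+/\mu$ for $h\le H+q$. Put
$$\Psi(e)=\int_0^H(h-e)_+^2h^{-3}\,dh.$$
Then $\Psi(e)\le\log_+(H/e)$, which proves the first bound. By (15), $0\le-\Psi'(e)\le1/e$.

The difference in the second bound is the integral of $d(h)^2$ over $e<h\le H+q$ against the nonnegative weight $(h-q)^{-3}-h^{-3}\mathbf 1_{h\le H}$. It is therefore at most
$$\mu^{-2}\big(\Psi(e-q)-\Psi(e)\big)\le\frac q{\mu^2(e-q)}.\qquad∎$$

**Lemma B.5 (Moving the iterate).** *Let $S(w)\ge\varepsilon$, $g\in\partial f(w)$, $\eta>0$, $w^+=w-\eta g$ and $\ell=\eta\|g\|$. Suppose that $e=R-f(w)$ and $D=R-f(w^+)$ are positive. Put $E=\max\{e,D\}$ and $J=V(w^+,R)-V(w,R)$.*

1. *Always $J\le\ell^2/(2D^2)$, and $J\le0$ if $D\ge H$.*
2. *If $D\le\min\{e,H\}$ and $\rho\ell^2\le2D$, then $J\le\ell^2e^{-2}\log(H/D)$.*
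3. *If $E\le\theta H$, $\ell^2\le\eta D/c$ and $\rho\ell^2\le4\theta D$, then $J\le-3\theta\eta/E$.*

*Proof.* Let $d(h)$ and $d^+(h)$ be the distances from $w$ and $w^+$ to $\{f\le R-h\}$. For $h\le D$ we have $d^+(h)=0$, so this range contributes at most zero to $J$.

For $e\le h\le H$, let $z$ be a point of this sublevel set nearest to $w$. By (13) and Lemma B.3,
$$\langle g,w-z\rangle\ge(h-e)-\frac{\rho(h-e)^2}{2\mu^2}\ge\big(1-\tfrac\theta2\big)(h-e).$$
Expanding $\|w^+-z\|^2$ gives
$$d^+(h)^2-d(h)^2\le\ell^2-(2-\theta)\eta(h-e)\qquad(e\le h\le H).\tag{16}$$
Applying (14) between $w^+$ and $w$ gives, for $t\in[0,1]$,
$$d^+(h)\le t\ell\qquad\text{whenever }h\le(1-t)D+te-\tfrac\rho2t(1-t)\ell^2.\tag{17}$$

*Part 1.* By (16), and by (17) with $t=1$, we have $d^+(h)^2-d(h)^2\le\ell^2$ for all $h\le H$. Integrate over $D<h\le H$.

*Part 2.* For $D<h\le e$, (17) applies with $t=h/e$. Together with (16), this gives $d^+(h)^2-d(h)^2\le\ell^2h^2/e^2$ on $[D,H]$. Integrate.

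*Part 3.* By (15), the negative term in (16), integrated over $[E,H]$, contributes at most
$$-\big(1-\tfrac\theta2\big)(1-\theta)^2\frac\eta E\le-(1-3\theta)\frac\eta E.$$
We claim that the remaining terms contribute at most $(1+2\theta)\eta/(2cE)$.

If $E\le(1+2\theta)D$, they contribute at most $\ell^2/(2D^2)\le\eta/(2cD)$, as in part 1, and the claim follows.

Otherwise $E=e$ and $e-D>2\theta D\ge\rho\ell^2/2$. For $h\in[D,e]$, choose $t\ge0$ with $t^2=(h-D)/(e-D)$. The threshold in (17) is then at least
$$D+t(e-D)-t(1-t)(e-D)=h,$$
so $d^+(h)^2\le t^2\ell^2$. By (15), the remaining terms contribute at most
$$\ell^2\left[\frac{(1-D/e)^2}{2D(e-D)}+\frac1{2e^2}\right]=\frac{\ell^2}{2De}\le\frac\eta{2cE}.$$
This proves the claim. Finally, $\frac1{2c}\le1-8\theta$ gives $\frac{1+2\theta}{2c}-1+3\theta\le-3\theta$. ∎

Define
$$\alpha=\frac{1-\nu}{1+\nu},\qquad\hat M=\frac{2M}{(1-c)\delta^2},\qquad\eta_*=\frac{H^\alpha}{2\hat M^{1+\alpha}},\qquad K=\frac1{\rho\eta_*}.$$
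Substituting $H$ shows that $K\le C\kappa$, with $C$ depending only on $c,\delta,\xi$.

**Lemma B.6.** *With $E_k=\max\{e_k,D_k\}$, every step satisfies $\eta_k\ge\eta_*(E_k/H)^\alpha$.*

*Proof.* Drop the index, and put $a=\eta\|g\|^2$ and $\ell=\eta\|g\|$. Lemma B.2 and (5) give
$$|f(z)-f(w)-\langle g,z-w\rangle|\le M\|z-w\|^{1+\nu}.$$
Applied at the rejected and accepted points, this gives
$$e+(1-c)a/\delta<M(\ell/\delta)^{1+\nu},\qquad D\le e+a+M\ell^{1+\nu}.$$
Hence $E\le\hat M\ell^{1+\nu}$. Since $\ell^2\le\eta D/c\le2\eta E$ and $2/(1+\nu)=1+\alpha$, we get $E^{1+\alpha}\le2\hat M^{1+\alpha}\eta E$. ∎

*Proof of Theorem 3.4.* Put $V_k=V(w_k,R_k)$ and $\Lambda=\max\{1,\log(4K)\}$. Fix $1\le k<N$, drop the index from the step quantities, and write $q=pD=R_k-R_{k+1}$.

By (7) and Lemma B.3, $D\ge\eta\mu^2/2$ and $\ell^2\le\eta D/c\le2\eta D$. If $D\le H$, then $\eta\le2\theta/\rho\le2\theta T$. Therefore
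$$D\le H\quad\Longrightarrow\quad p=\eta/T\le\tfrac18,\qquad\ell^2\le2Tq,\qquad\rho\ell^2\le4\theta D.\tag{18}$$
We distinguish three types of iteration.

**Type I: $E\le\theta H$.** Move the iterate, then lower the reference value. Lemmas B.5(3), B.4 and B.6 give
$$V_{k+1}-V_k\le-\frac{3\theta\eta}E+\frac{2\eta}{T\mu^2}\le-\frac{\theta\eta}E\le-\frac{\theta\eta_*}H.$$
Here we used $1/(T\mu^2)\le\theta/H\le\theta/E$.

**Type II: $D>\theta H$.** In the same order, Lemmas B.5(1) and B.4, with (18) when $D\le H$, give
$$V_{k+1}-V_k\le\frac{Tq}{\theta^2H^2}+\frac q{\mu^2\theta^2H}\le\frac{2Tq}{\theta^2H^2}.$$
If $p=\eta/T$, then $q\ge\theta\eta H/T$. If $p=\pi_k$, then $q\ge\theta\eta\mu^2\ge\eta H/T$. Lemma B.6 gives $\eta\ge\theta\eta_*$, so $q\ge\theta^2\eta_*H/T$ in both cases. The decrements $q$ sum to at most $\Delta$. The number of these iterations therefore satisfies
$$N_{\rm II}\le\frac{T\Delta}{\theta^2\eta_*H}.$$

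**Type III: $D\le\theta H<e$.** This time lower the reference value first. Relative to $R_{k+1}$, the slacks of $w_k$ and $w_{k+1}$ are $e-q\ge\theta H/2$ and $D-q\ge D/2$. By (18), Lemma B.5(2) applies to these slacks. Also $\eta\ge\theta\eta_*$, so
$$\frac{2H}D\le\frac{4H}{\theta\eta_*\mu^2}=4K.$$
Lemmas B.4 and B.5(2) now give
$$V_{k+1}-V_k\le\frac{2q}{\mu^2\theta H}+\frac{8Tq}{\theta^2H^2}\log\frac{2H}D\le\frac{10\Lambda Tq}{\theta^2H^2}.$$
Since $D_{k-1}\ge e_k$, each such iteration with $k\ge2$ follows one of type II. Hence $N_{\rm III}\le N_{\rm II}+1$.

Sum these bounds over $1\le k<N$. Using $V_N\ge0$ and the first bound of Lemma B.4, we get
$$N_{\rm I}\frac{\theta\eta_*}H\le\frac{\log_+(H/e_1)}{\mu^2}+\frac{10\Lambda T\Delta}{\theta^2H^2}.$$
Since $N-1=N_{\rm I}+N_{\rm II}+N_{\rm III}$,
$$N\le2+K\log_+\frac H{e_1}+\frac{12\Lambda T\Delta}{\theta^3\eta_*H}.$$
Now $1/(\eta_*H)=4K\rho^2/(\theta\varepsilon^2)$ and $K\le C\kappa$, which proves (6).

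Finally, let $\nu>0$. Lemma B.6 at $k=0$ gives $D_0\ge\frac12\mu^2\eta_*(D_0/H)^\alpha$, so $(H/D_0)^{1-\alpha}\le K$. Since $e_1\ge\theta D_0$ and $1-\alpha\ge\nu$,
$$\log_+(H/e_1)\le\log(1/\theta)+\nu^{-1}\log_+K.$$
This proves the last assertion. ∎

### B.5 Proofs of Propositions 3.1, 3.2 and 3.5

*Proof of Proposition 3.1.* Since $\partial f(\bar w)=[-1,1]\times\{\sigma\}$,
$$B(\bar w)=\frac{(1-\delta)(1-\sigma^2)+c(1+\sigma^2)}\delta>c(1+\sigma^2).$$
For $\lambda\in(1-p,1)$, set
$$x_k=(-\lambda)^k,\qquad\eta_k=(1+\lambda)\lambda^k,\qquad y_k=\frac2\delta+\frac{\sigma\eta_k}{1-\lambda}.$$
These are gradient steps converging to $\bar w$, and $f(w_k)=f(\bar w)+F\lambda^k$ with $F=1+\sigma^2\frac{1+\lambda}{1-\lambda}$. The values
$$R_k=f(\bar w)+\frac{p\lambda}{p+\lambda-1}F\lambda^k$$
exceed $f(w_k)$ and satisfy (2c). They give
$$\frac{D_k}{\eta_k}=\beta(\lambda):=\frac\lambda{p+\lambda-1}\Big(\frac{1-\lambda}{1+\lambda}+\sigma^2\Big).$$
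All points appearing in (2a) and (2b) have $y>0$. The two conditions thus read
$$c(1+\sigma^2)\le\beta(\lambda)<B(\bar w).$$
The continuous function $\beta$ tends to $\infty$ as $\lambda\downarrow1-p$, and to $\sigma^2/p<B(\bar w)$ as $\lambda\uparrow1$. So a suitable $\lambda$ exists. ∎

*Proof of Proposition 3.2.* Put $a=\sqrt\delta$ and $\gamma=(1-\delta+c)/20<0.075$. Then $\sigma^2=p\gamma/50\le0.0015$. Exclude the countably many $x_0$ that are integer combinations of the numbers $\eta_{\rm init}a^j$, $j\in\mathbb Z$. Then $x_k\ne0$ for all $k$.

We first run the algorithm on $\tilde f(x,y)=\chi(x)+\sigma y$. Let $h_k=\chi(x_k)$ and $H_k=R_k-\sigma y_k\ge h_k$. An accepted step $\eta$ leads to a point $x^+$ with $\chi(x^+)\le H_k+\sigma^2\eta$. Since $a|x|\le\chi(x)\le|x|$,
$$a^2\eta\le a(|x_k|+|x^+|)\le2H_k+\sigma^2\eta.$$
Thus every accepted step is at most $5H_k$, and the search terminates. Moreover,
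$$H_{k+1}=H_k+\sigma^2\eta_k-p_kD_k,\qquad h_{k+1}=H_k+\sigma^2\eta_k-D_k.\tag{19}$$
In particular, $H_{k+1}\le(1+5\sigma^2)H_k$, and so $\eta_k+\eta_{k+1}+\eta_{k+2}\le16H_k$.

**Claim:** $\max\{D_k,D_{k+1},D_{k+2}\}\ge\gamma H_k$.

Suppose not. By (19),
$$(1-3\gamma)H_k\le h_j\le(1+\gamma)H_k\qquad\text{for }j=k+1,k+2,k+3.$$
Let $j\in\{k+1,k+2\}$. If $x_j$ and $x_{j+1}$ had the same sign, the step would lower $\chi$ by at most $4\gamma H_k$. Since $1/\delta\le2$ and $8\gamma<1-3\gamma$, the step $\eta_j/\delta$ would stay on the same linear piece. It would then be accepted, contradicting (2b).

So the signs alternate. The lengths $\ell_j=|x_{j+1}-x_j|=|x_j|+|x_{j+1}|$ are at least $H_k$, and
$$|\ell_{k+1}-\ell_{k+2}|=|x_{k+1}-x_{k+3}|\le4\gamma H_k/a\le6\gamma H_k.$$
The ratio $\ell_{k+1}/\ell_{k+2}$ is an odd power of $a$. Their difference is therefore at least $(1-a)H_k\ge(1-\delta)H_k/2$, and so $1-\delta\le12\gamma$. Also
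$$\gamma H_k>D_{k+1}\ge ca\ell_{k+1}\ge cH_k/2,$$
so $c<2\gamma$. Together these give $20\gamma=1-\delta+c<14\gamma$, a contradiction. This proves the claim.

By the claim and (19), $H_{k+3}\le(1+16\sigma^2-p\gamma)H_k=(1-34\sigma^2)H_k$. Hence $x_k\to0$ and
$$\sigma\sum_k\eta_k\le\frac{16H_0}{34\sigma}<\frac{y_0}2,$$
because $H_0=\chi(x_0)<\sigma y_0$. Thus $y_k\to\bar y>y_0/2$, and $y_k-\sigma\eta_k/\delta>0$ for all $k$. The same steps therefore satisfy (2a) and (2b) for $f$. By the uniqueness in Lemma B.1, they are the steps that Algorithm 1 takes on $f$. ∎

*Proof of Proposition 3.5.* Put $m=\sqrt{(1-c)/c}$. Choose $A\ge m$ such that
$$\tfrac12(1-\delta)^2Am\ge\frac1\delta+\frac1p.$$
Choose $x_0>0$ with $A\varepsilon\le x_0^\nu\le A\varepsilon/\delta$ such that $\eta:=2x_0/(m\varepsilon)$ lies on the grid. This is possible because the endpoints of the allowed interval for $x_0$ have ratio at least $1/\delta$. With $b=m\varepsilon/x_0^\nu\le1$, define
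$$f(x,y)=\frac{b|x|^{1+\nu}+(|x|-x_0)_+^{1+\nu}}{1+\nu}+\varepsilon\int_0^y\max\{-1,\min\{t,1\}\}\,dt.$$
This function is convex with minimum $0$. For $\varepsilon\le1$, each of its three terms has a $\nu$-Hölder derivative with constant at most $2$. Take $w_0=(x_0,2+1/\varepsilon)$. For small $\varepsilon$ we have $f(w_0)\le2$, $\eta\varepsilon\le1$ and $\varepsilon\le2\rho$.

We show by induction that $|x_k|=x_0$, $e_k\le\eta\varepsilon^2/p$ and $\eta_k=\eta$ for as long as $y_k\ge2$. At such an iterate, $g_k=(\pm m\varepsilon,\varepsilon)$. The step $\eta$ reverses the sign of $x_k$ and lowers $f$ by $\eta\varepsilon^2=c\eta\|g_k\|^2$. So it is accepted.

The step $\eta/\delta$ raises the $x$-part of $f$ by at least
$$(1-\delta)^2x_0^{1+\nu}\ge\tfrac12(1-\delta)^2Am\,\eta\varepsilon^2,$$
and lowers the $y$-part by at most $\eta\varepsilon^2/\delta$. By the choice of $A$, it leads to a value of at least $R_k$ and is rejected. Lemma B.1 gives $\eta_k=\eta$. Then
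$$e_{k+1}\le(1-p)(e_k+\eta\varepsilon^2)\le\eta\varepsilon^2/p,$$
which closes the induction.

It follows that $y_k\ge2$ for all $k\le1/(\eta\varepsilon^2)=m/(2x_0\varepsilon)$. This number is at least $c_0\varepsilon^{-(1+\nu)/\nu}$, with $c_0=\frac m2(\delta/A)^{1/\nu}$. For these $k$, the proximal point has second coordinate $y_k-\varepsilon/(2\rho)$. Hence $S(w_k)\ge\varepsilon$. ∎
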